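# Generable Set Expansion by Counting: from $HT$ to $T+H-1$ Verifier Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

De Santi et al. prove that Active Flow Expansion (ActFlow) makes a generative model cover every valid design reachable from a seed set in $H$ local steps. Their proof derives a decay rate for the verifier uncertainty and applies it to $H$ consecutive blocks of $T$ queries. We give a proof that needs neither the rate nor the blocks. Every round whose query has small uncertainty performs a full reachability step, and a single Gram determinant shows that all but at most $T-1$ rounds are of this kind. The argument recovers the theorem with its exact constant. It also strengthens it: $T+H-1$ queries suffice in place of $HT$.

| Analysis | Quantity controlled | How often | Verifier queries |
|---|---|---|---|
| De Santi et al. [1] | Largest uncertainty over an earlier certified set | Once in each of $H$ blocks | $HT$ |
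| This work | Number of queries with large uncertainty | Once | $T+H-1$ |

*Table 1: The two analyses, for the same value of $T$.*

## 1 Introduction

A generative model fitted to data may give negligible density to most valid designs. ActFlow [1] enlarges the region of non-negligible density, called the *generable set*, by querying a verifier at uncertain samples and retraining. Its main guarantee [1, Theorem 4.1, formally Theorem F.5] says that the generable set comes to contain everything reachable from a valid seed set in $H$ certifiable steps.

**A Cost of the Block-by-Block Analysis.** The proof in [1], the only one we know of, fixes the current certified set and waits $T$ rounds for the uncertainty on it to become small. The required decay rate combines a time average, the Cauchy–Schwarz inequality, the covariance of the block conditioned on its past, and a comparison of determinants. The information budget is then spent again on the next block. This suggests a question:

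*Can reachability be proved without showing that uncertainty decays?*

It can. We only need to know how many rounds have small uncertainty, and it does not matter when they occur.

**Our contributions.**

- We prove the main theorem of [1] by one count over the whole run. The complete proof is Appendix A, which uses only Gram–Schmidt orthogonalization and Bernoulli's inequality.
- The same proof shows that the horizon $H$ is added to $T$ instead of multiplying it.
- The formal theorem of [1] is conditional on a calibration event, whose probability is quoted there from earlier work. For completeness, Appendix B verifies that probability from a standard martingale inequality.

## 2 From Generable Sets to Reachable Sets

We work in the model of [1]. The representation space is a metric space $(\mathcal Z,d)$ with a reference measure $\mathrm{vol}$. Given the past, a query at $z$ returns the label $1$ with probability $q(z):=s(g(z))$, and $0$ otherwise. Here $s$ is the sigmoid, and $g$ is an $L_g$-Lipschitz function with norm $\|g\|_k\le B$ in the RKHS $\mathcal H_k$ of a kernel $k$. Thus $q$ is $L$-Lipschitz, where $L:=L_sL_g$ and $L_s:=\sup\dot s=1/4$.

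Fix $h\in(0,1)$ and a margin $r>0$. The valid set and its neighborhood are

$$\Omega_*:=\{z:q(z)\ge h\},\qquad A:=\{z:d(z,\Omega_*)\le r\}.$$

The kernel is normalized so that $k\le1$ on $A\times A$. In [1], the margin is written $\gamma$, and $A$ is written $\Omega_*\cup\Gamma(\gamma)$. We are given a seed set $S_0\subseteq\Omega_*$ of positive volume.

> **Definition 1 (Generable and reachable sets [1]).** If the model has density $p_t$ in round $t$, its generable set is $\Omega_t^\tau:=\{z:p_t(z)\ge\tau\}$. The one-step reachability operator is
> $$R_\varepsilon(S):=\{z:\ \exists w\in S,\ \ q(w)-\varepsilon-L\,d(z,w)\ge h\},$$
> and $R_\varepsilon^H$ is its $H$-fold iterate.

## 3 Algorithm: The ActFlow Model

**Verifier uncertainty.** Fix $\lambda>0$ and $\delta\in(0,1)$. Put $\kappa:=\sup_{|a|\le B}1/\dot s(a)$ and $\rho:=\lambda\kappa$. At the start of round $t\ge1$, the data are $(z_i,y_i)_{i<t}$. The estimate $\mu_t$ minimizes their logistic negative log-likelihood plus $\frac\lambda2\|u\|_k^2$ over the ball $\|u\|_k\le B$.

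The uncertainty and the maximum information gain are

$$\sigma_t^2(z):=k(z,z)-k_{t-1}(z)^\top(K_{t-1}+\rho I)^{-1}k_{t-1}(z),\tag{1}$$

$$\gamma_n:=\sup_{z_1,\dots,z_n\in A}\tfrac12\log\det(I+K_n/\rho),$$

where $k_n(z)=(k(z_i,z))_{i\le n}$ and $K_n=(k(z_i,z_j))_{i,j\le n}$.

**Certified sets.** Fix a nondecreasing sequence $(\hat\beta_t)$ with

$$\hat\beta_t\ \ge\ \beta_t:=4L_sB+2L_s\sqrt{\tfrac{2\kappa}{\lambda}\bigl(\gamma_{t-1}+\log(1/\delta)\bigr)}.$$

The lower confidence bound $b_t:=s(\mu_t)-\hat\beta_t\sigma_t$ defines the increasing sets

$$S_t:=S_{t-1}\cup\{z:\ \exists w\in S_{t-1},\ \ b_t(w)-L\,d(z,w)\ge h\}.\tag{2}$$

The *calibration event* $\mathcal E$ is the event that $|s(\mu_t)-q|\le\beta_t\sigma_t$ on $A$ for all $t\ge1$. It implies

$$q(w)-2\hat\beta_t\sigma_t(w)\ \le\ b_t(w)\ \le\ q(w)\qquad(w\in A,\ t\ge1).\tag{3}$$

**Model update and sampling.** Write $\operatorname{odds}(u):=u/(1-u)$. Fix $\bar Z<\infty$ and $\ell\in(0,h]$, and put $\underline Z:=\mathrm{vol}(S_0)\operatorname{odds}(h)$.

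**Assumption 1 (Energy-based update).** The model density is $p_t=e^{f_t}/Z_t$, where $Z_t=\int e^{f_t}\le\bar Z$ and

$$e^{f_t(z)}\ge\operatorname{odds}(h)\ \text{ if }z\in S_t,\qquad e^{f_t(z)}\le\operatorname{odds}(\ell)\ \text{ if }d(z,S_t)\ge r.$$

The level $\tau$ satisfies

$$\operatorname{odds}(\ell)/\underline Z\ \le\ \tau\ \le\ \operatorname{odds}(h)/\bar Z.\tag{4}$$

If $\tau$ equals the left endpoint of (4), we exclude the degenerate case $\mathrm{vol}(\mathcal Z\setminus S_0)=0$, in which the seed already fills the space. This exclusion is implicit in [1], and the theorem is false without it (Appendix C).

**Assumption 2 (Sampling oracle).** For a fixed $\alpha\ge1$, each query satisfies $z_t\in\Omega_t^\tau$ and $\sigma_t(w)\le\alpha\,\sigma_t(z_t)$ for all $w\in\Omega_t^\tau$.

## 4 Statistical Guarantees via Counting

> **Theorem 4.1 ((Informal) Coverage at additive cost).** Take $\hat\beta_t$ of the order of $\beta_t$. With probability at least $1-\delta$, ActFlow achieves $R_\varepsilon^H(S_0)\subseteq\Omega^\tau_{T^\star}$ once, up to problem-dependent constants,
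> $$T^\star\ \gtrsim\ H+\Bigl(\frac{\alpha\,\gamma_{T^\star}}{\varepsilon}\Bigr)^2 .$$

The formal statement is Theorem A.1, and Proposition B.1 supplies the probability.

The proof compares Definition 1 with the update (2). The two differ only in that $q(w)-\varepsilon$ is replaced by $b_t(w)$. When the query has small uncertainty, the oracle forces $b_t\ge q-\varepsilon$ on the entire certified set, so that round performs a full step of $R_\varepsilon$. Each remaining round multiplies a determinant by at least a fixed factor, and the information gain limits how often this can happen.

**From representations to designs.** The design-space guarantee [1, Corollary 4.2] inherits the new bound. Let the representation map $\phi$ be a $C^1$-diffeomorphism with $|\det J\phi|\ge j_{\min}>0$. The reachability operator on designs is $\phi^{-1}\circ R_\varepsilon\circ\phi$, so the designs reachable from $\phi^{-1}(S_0)$ in $H$ steps form the set $\phi^{-1}(R_\varepsilon^H(S_0))$. Each such design $x$ has density $p_{T^\star}(\phi(x))\,|\det J\phi(x)|\ge\tau j_{\min}$.

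## 5 Related Work

**Reachability in safe exploration.** Lipschitz certification and the reachability operator go back to SafeOpt [2], as does the observation that narrow confidence intervals force expansion. The sample bounds in [2, 3, 4] grow with the size of the reachable set or with the number of expansion steps. The model and the theorem studied here are due to De Santi et al. [1]. Step 1 of our proof is a compressed form of their Lemmas F.2–F.4, and Step 2 is a one-round form of the comparison in their Lemma F.7. We remove their uncertainty-reduction estimate (Lemma F.6) and the block schedule built on it.

**Exploration with an uncertainty threshold.** The closest earlier argument is that of Prajapat et al. [5, Theorem 1]. They query only points whose uncertainty exceeds a threshold, bound the time until none remains, and deduce coverage from path regularity of the domain. This avoids any factor for the size of the domain. Vignola et al. [6] use a related stopping rule. In ActFlow the first round of small uncertainty is not enough: the update (2) advances only one step, after which large uncertainties may return. We therefore count along a subsequence of the run.

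**Counting uncertain rounds.** Applying a determinant bound to the subsequence of uncertain rounds is a known bandit technique, called the *elliptical potential count*. See [7, Exercise 19.3] and [8, Lemma 7], the precursor [9], and [10, Lemma D.9] for kernels. The link between posterior variances and information gain is from [11]. Step 3 proves the version we need, and we claim no novelty for the technique. Our contribution is to observe that this count can replace the whole decay analysis, and that it yields the additive bound.

## 6 Conclusion

The ActFlow guarantee follows from a dichotomy: each round either performs a reachability step or is one of fewer than $T$ uncertain rounds. This shortens the proof and lowers the query bound from $HT$ to $T+H-1$. The modeling limitations of [1] remain. In particular, the energy-based update and the sampling oracle are assumptions, and we do not establish them for trained flow networks.

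## Appendix A. Core Analysis of Generable Set Expansion

> **Theorem A.1.** Let Assumptions 1 and 2 hold. Fix $\varepsilon>0$ and integers $H,T\ge1$. Put $N:=T+H-1$, and suppose that
> $$T\ \ge\ \frac{8\alpha^2\hat\beta_N^2\,\gamma_T}{\varepsilon^2\log(1+1/\rho)}.\tag{5}$$
> Then, on the event $\mathcal E$, we have $R_\varepsilon^H(S_0)\subseteq S_t\subseteq\Omega_t^\tau$ for every $t\ge N$.

Theorem F.5 of [1] assumes (5) with $\hat\beta_{HT}$ in place of $\hat\beta_N$, and concludes that $R_\varepsilon^H(S_0)\subseteq\Omega^\tau_{HT}$ on $\mathcal E$. Since $N\le HT$ and $(\hat\beta_t)$ is nondecreasing, it follows by taking $t=HT$.

**Proof.** Put $\eta:=\varepsilon/(2\alpha\hat\beta_N)$. Call a round $t\in\{1,\dots,N\}$ *narrow* if $\sigma_t(z_t)\le\eta$, and *wide* otherwise.

**Step 1: $S_t\subseteq\Omega_t^\tau\subseteq A$ for every $t$.** First, $S_t\subseteq\Omega_*$ by induction. Indeed, if $w\in S_{t-1}\subseteq\Omega_*$ certifies $z$ in (2), then (3) gives

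$$q(z)\ \ge\ q(w)-L\,d(z,w)\ \ge\ b_t(w)-L\,d(z,w)\ \ge\ h.$$

On $S_t$, Assumption 1 gives $p_t\ge\operatorname{odds}(h)/\bar Z\ge\tau$. If $z\notin A$, then $d(z,S_t)>r$, so

$$p_t(z)\ \le\ \frac{\operatorname{odds}(\ell)}{\underline Z+\int_{\mathcal Z\setminus S_0}e^{f_t}}\ <\ \tau .$$

The last inequality is strict because either the integral is positive or $\tau$ exceeds the left endpoint of (4). In particular, every query lies in $A$.

**Step 2: If round $t$ is narrow, then $R_\varepsilon(S_{t-1})\subseteq S_t$.** Every $w\in S_{t-1}$ lies in $\Omega_t^\tau\subseteq A$, so Assumption 2 gives

$$2\hat\beta_t\sigma_t(w)\le2\hat\beta_N\alpha\eta=\varepsilon.$$

By (3), $b_t(w)\ge q(w)-\varepsilon$. Hence any $w$ that witnesses $z\in R_\varepsilon(S_{t-1})$ also certifies $z$ in (2).

**Step 3: Fewer than $T$ rounds are wide.** The matrix $I+K_N/\rho$ is positive definite, so it is the Gram matrix of some vectors $v_1,\dots,v_N\in\mathbb R^N$. By the formula for orthogonal projection and (1),

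$$\operatorname{dist}^2\bigl(v_t,\operatorname{span}\{v_i:i<t\}\bigr)=1+\frac{k(z_t,z_t)}{\rho}-\frac{k_{t-1}(z_t)^\top(I+K_{t-1}/\rho)^{-1}k_{t-1}(z_t)}{\rho^2}=1+\frac{\sigma_t^2(z_t)}{\rho}.$$

Suppose that $J$ is a set of $T$ wide rounds, and let $K_J$ be the kernel matrix of their queries. These queries lie in $A$, where $\sigma_t\le1$, so $\eta<1$.

By Gram–Schmidt, $\det(I+K_J/\rho)$ is the product over $t\in J$ of the squared distances from $v_t$ to $\operatorname{span}\{v_i:i\in J,\ i<t\}$. Shrinking a subspace cannot decrease the distance to it, so each factor exceeds $1+\eta^2/\rho$. Therefore

$$2\gamma_T\ \ge\ \log\det(I+K_J/\rho)\ >\ T\log(1+\eta^2/\rho)\ \ge\ T\eta^2\log(1+1/\rho)\ \ge\ 2\gamma_T .$$

The first inequality is the definition of $\gamma_T$, the third is Bernoulli's inequality with exponent $\eta^2\in(0,1)$, and the last is (5). This is a contradiction.

**Conclusion.** At least $N-(T-1)=H$ rounds are narrow. Choose narrow rounds $t_1<\dots<t_H$, and put $t_0:=0$. The sets $S_t$ increase and $R_\varepsilon$ preserves inclusions, so Step 2 gives $R_\varepsilon(S_{t_{j-1}})\subseteq S_{t_j}$ for each $j$. Thus, for every $t\ge N$,

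$$R_\varepsilon^H(S_0)\subseteq S_{t_H}\subseteq S_t\subseteq\Omega_t^\tau.\qquad\blacksquare$$

## Appendix B. Probability of the Calibration Event

The bound $\Pr(\mathcal E)\ge1-\delta$ is taken in [1] from [12, Theorem 2]. We verify it directly for two reasons. The estimator in [12] is projected onto the ball instead of being fitted over it. Also, we know that the queries stay in $A$ only while calibration holds. The argument is the usual one for generalized linear bandits [12, 13], under the usual conventions that $\mathcal H_k$ is separable and the queries are measurable.

We use the following self-normalized inequality [14, 15]. Let $(\varphi_i)$ be a predictable sequence in a separable Hilbert space, and let $(\xi_i)$ be adapted, conditionally centered and conditionally $\nu$-sub-Gaussian. Put $M_t:=\sum_{i<t}\xi_i\varphi_i$ and $V_t:=\rho I+\sum_{i<t}\varphi_i\otimes\varphi_i$, and let $K_{t-1}$ be the Gram matrix of $(\varphi_i)_{i<t}$. With probability at least $1-\delta$, for all $t\ge1$,

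$$\|M_t\|_{V_t^{-1}}^2\ \le\ 2\nu^2\Bigl(\tfrac12\log\det(I+K_{t-1}/\rho)+\log(1/\delta)\Bigr).\tag{6}$$

**Proposition B.1.** Under Assumptions 1 and 2, $\Pr(\mathcal E)\ge1-\delta$.

**Proof.** Take $\varphi_i=k(z_i,\cdot)$, $\xi_i=y_i-q(z_i)$ and $\nu=1/2$, and work on the event (6). We prove calibration by induction on the round. Suppose that it holds in all rounds before $t$. Step 1 of Appendix A, applied to those rounds only, gives $z_1,\dots,z_{t-1}\in A$.

Put $\Delta:=\mu_t-g$. Since $g$ lies in the feasible ball, first-order optimality of $\mu_t$ gives

$$\sum_{i<t}\bigl(s(\mu_t(z_i))-y_i\bigr)\Delta(z_i)+\lambda\langle\mu_t,\Delta\rangle\le0 .$$

On $A$, both $|g|$ and $|\mu_t|$ are at most $B$. The mean value theorem then gives $(s(\mu_t(z_i))-q(z_i))\Delta(z_i)\ge\Delta(z_i)^2/\kappa$. Hence

$$\kappa^{-1}\|\Delta\|_{V_t}^2\ \le\ \langle M_t-\lambda g,\Delta\rangle\ \le\ \bigl(\|M_t\|_{V_t^{-1}}+\lambda B/\sqrt\rho\bigr)\|\Delta\|_{V_t}.$$

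By the Woodbury identity, $\|k(z,\cdot)\|_{V_t^{-1}}=\sigma_t(z)/\sqrt\rho$. Therefore

$$|s(\mu_t(z))-q(z)|\ \le\ L_s|\Delta(z)|\ \le\ L_s\Bigl(B+\sqrt{\kappa/\lambda}\;\|M_t\|_{V_t^{-1}}\Bigr)\sigma_t(z)\ \le\ \beta_t\sigma_t(z).$$

The last step uses (6), which gives $\|M_t\|^2_{V_t^{-1}}\le\frac12(\gamma_{t-1}+\log(1/\delta))$ because the earlier queries lie in $A$. $\blacksquare$

## Appendix C. The Degenerate Endpoint

The following example shows that the case excluded after Assumption 1 cannot be included.

Let $C=[0,1]\cup\{2\}$ and $\mathcal Z=C\cup\{100,101,\dots\}$, with the usual distance and Lebesgue measure. Let $k=1$ on $C\times C$, and $k(z,z')=\mathbf 1\{z=z'\}$ elsewhere. Take

$$g=3\cdot\mathbf 1_C,\quad B=3,\quad L_g=\tfrac3{98},\quad h=s(2),\quad \ell=s(1),\quad \bar Z=e^3,\quad r=1,\quad S_0=[0,1].$$

Then $A=C$, and both endpoints of (4) equal $\tau=1/e$. Let $f_t$ equal $2$ on $[0,1]$, $0$ at the point $2$, and $1$ outside $C$.

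The points outside $C$ have density exactly $\tau$, so the oracle may query a new one in every round. On $C$ we then always have $\mu_t=0$ and $\sigma_t=1$. Since $\beta_t\ge3$, the event $\mathcal E$ holds and $S_t=S_0$ for all $t$, so the chosen $f_t$ is admissible. The point $2$ lies in $R_{0.05}(S_0)$, because $s(3)-s(2)>0.07$ and $L<0.01$. Yet its density is $e^{-2}<\tau$ in every round.
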